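\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\Rest}{Rest}
\DeclareMathOperator{\pen}{pen}

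\title{The Label Complexity of Auditing Many Collections\\ under Any Similarity Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diversity audit estimates how unevenly a protected attribute is distributed in a collection of data about people. Labels are expensive, so one would like to label a single control set and reuse it for many collections, relying on a similarity metric to fill in the rest. We determine how large this control set has to be, up to polylogarithmic factors in its size and accuracy.

In our model the feature space is a finite metric space, the mean of the binary attribute is a Lipschitz function on it, and labels are independent draws at points of the auditor's choice. The metric and the finite family of collections are known in advance and are otherwise arbitrary. The answer is a single entropy quantity $\kappa(\eps)$. Any auditor that estimates all disparities within $\eps$ needs $\kappa(20\eps)/4$ labels, even if it chooses them adaptively. Conversely, with $\kappa=\kappa(\eps)$, a weighted average over $\kappa\cdot\mathrm{polylog}(\kappa)$ independent samples from one distribution has error $\eps\cdot\mathrm{polylog}(\kappa)$. There is no further dependence on the size or dimension of the space, or on the number of collections. We also show that a nearly logarithmic loss in accuracy is unavoidable in this characterization. The upper bound is an existence result, and we do not give an efficient construction.
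\end{abstract}

\section{Introduction}

Search results, feeds and training sets can misrepresent the social groups that appear in them. Image search results for occupations, for example, can exaggerate gender imbalances \cite{kay}. An audit measures such an imbalance by the \emph{disparity} of a collection, which is the difference between the shares of two groups. The attribute that defines the groups is seldom recorded, and annotating a new sample for each of a million search queries is out of the question.

Keswani and Celis \cite{kc} proposed to annotate one small \emph{control set} and to audit every collection by comparing it with that set through a similarity metric. Their guarantee assumes that each group has the same feature distribution in the collection as in the control set. Topic-specific collections need not satisfy this. In their experiments the choice of control set mattered a great deal, and they gave a greedy rule for making that choice.

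Two effects make labels reusable. Collections overlap, so one label can count toward many of them. Similar elements have similar attribute distributions, so one label says something about its neighbors. Both effects may occur at many scales at once, since a family can contain broad collections alongside very narrow ones. This leads to our question: \emph{given a similarity metric and a family of collections, how many labels does it take to audit all of them, and can one reusable control set achieve that number?}

\subsection{Our contributions}

We answer both parts up to polylogarithmic factors. We assume a finite feature space, a known finite family of collections, independent labels, and a mean attribute that is Lipschitz in a known metric (Sections~\ref{sec:notations} and~\ref{sec:model}).

Suppose that the mean attribute is at most $a$ in absolute value everywhere. Let $H(a,\eps)$ be the number of bits that someone who knew it exactly would need in order to report every disparity within $\eps$. Define
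\[
\kappa(\eps)=\sup_{0<a\le1}\frac{H(a,\eps)}{a^2}.
\]
Our main result, Theorem~\ref{thm:main}, turns bits into labels. For $m=\max(\kappa(\eps),2)$, there is a distribution such that a control set of $O(m\log^{32}m)$ independent samples from it audits all collections simultaneously with expected error $O(\eps\log^{15}m)$. Each estimate is a weighted average of the labels. The definition of $\kappa$ mentions no sampling distribution, and the main work is to show that a suitable one always exists.

In the other direction, Fano's inequality shows that every auditor needs $\kappa(20\eps)/4$ labels for error $\eps$ (Theorem~\ref{thm:lower}). Reusable control sets are therefore optimal on every instance of the model, up to polylogarithmic factors in size and accuracy. Theorem~\ref{thm:sharp} shows that the factor $\log^{15}m$ cannot be lowered to $o(\log m/\log\log m)$, even for adaptive auditors with any polylogarithmic overhead in labels.

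\subsection{Related work}

The assumption of \cite{kc} is known as label shift, under which class proportions can be recovered from a labeled reference sample \cite{saerens,lipton}. We assume instead that the law of the attribute given the features is shared between collections, and we allow their feature distributions to be arbitrary. Neither model contains the other. Expressing similarity by a Lipschitz condition is familiar from individual fairness \cite{dwork}. Aznag, Cummings and Elmachtoub \cite{aznag} study how to divide a sampling budget among groups whose means are to be estimated.

The closest characterization we know is due to Hu, Peale and Reingold \cite{hpr}. For a \emph{given} sampling distribution and \emph{bounded} test functions, they show that metric entropy determines the sample complexity of outcome indistinguishability up to factors polynomial in $1/\eps$, with only a constant change in $\eps$. They allow any class of predictors. In our problem the distribution has to be found, collections can have arbitrarily large densities with respect to it, and we lose no power of $1/\eps$. Entropy lower bounds are classical \cite{yb}. For a fixed design, linear estimators are known to be nearly optimal for a single linear functional \cite{donoho} and for certain structured signal sets and norms \cite{jn}. In general linear problems, adaptive sampling can gain a polynomial factor \cite{heinrich}; see also \cite{knu}.

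Choosing where to sample is also the central issue in sparsification. There the size of the sample is governed by linear dimension \cite{talagrand,rr} or, for set systems, by non-redundancy \cite{bg}. These results concern relative error and make no use of a metric. We take two ideas from Brakensiek and Guruswami \cite{bg}, who build on Gilmer \cite{gilmer}. They bound the entropy of a sparse random set through the union of independent copies, and they find a sampling distribution by a minimax argument. We need a lossy version of the first idea, for Lipschitz functions and an arbitrary seminorm. Our decoding by quantiles is in the spirit of CountSketch \cite{ccf}. The last step of our proof is a form of PAC-Bayesian chaining \cite{ab,aav}.

\section{Notations}\label{sec:notations}

Let $\X$ be a finite set of feature vectors. Each person has features $x\in\X$ and a protected attribute $z\in\{-1,1\}$. The function $f^*(x)=\E[z\mid x]$ is unknown. We identify a collection $S$ with the probability vector on $\X$ that records the features of its members. Its disparity is the expected difference between the shares of the two groups,
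\[
d(S)=\ip{S}{f^*}=\sum_{x\in\X}S(x)f^*(x).
\]
We are given a finite nonempty family $\cS$ of collections. For $f:\X\to\R$ and a distribution $\mu$ on $\X$, write
\[
\norm f_\cS=\max_{S\in\cS}|\ip Sf|,\qquad \norm f_\mu^2=\sum_x\mu(x)f(x)^2 .
\]
Note that $\norm f_\cS\le\norm f_\infty$. We write $\log$ for the logarithm in base 2. Mutual information $I(\cdot\,;\cdot)$ and divergence $\KL$ are measured in nats. All implied constants are absolute.

\paragraph{Control Set.}
A request for a label at $x$ returns the attribute of a fresh person with features $x$. Given everything observed so far, this is a random sign with mean $f^*(x)$. The same $x$ may be requested more than once. The requested points and their labels form the control set. An \emph{auditor} builds a control set and returns estimates $\hat d(S)$ for all $S\in\cS$. It may be randomized, and it may choose each request after seeing the earlier labels. Its \emph{error} over a class $\F$ is
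\[
\sup_{f^*\in\F}\ \E\max_{S\in\cS}|\hat d(S)-d(S)|.
\]

\begin{problem}
Given $\cS$ and a similarity metric, how large a control set is needed for error $\eps$?
\end{problem}

\section{Model and Algorithm}\label{sec:model}

\subsection{Similarity metrics}

Similarity is described by a known metric $\dist$ on $\X$, with smaller values for more similar elements.

\begin{assumption}\label{asm}
The function $f^*$ belongs to
\[
\F=\{f:\X\to[-1,1]\ :\ |f(x)-f(y)|\le\dist(x,y)\text{ for all }x,y\}.
\]
\end{assumption}

All errors below are taken over this class. Any Lipschitz constant can be absorbed into the metric. If all distinct points are at distance 2, the assumption is empty.

\subsection{Entropy of an auditing problem}

For $0<a\le1$, let $\F_a=\{f\in\F:\norm f_\infty\le a\}$.

\begin{definition}
Let $H(a,\eps)$ be the logarithm of the least number of sup-norm balls of radius $\eps$ in $\R^\cS$ that cover $\{(\ip Sf)_{S\in\cS}:f\in\F_a\}$. Let
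$\kappa(\eps)=\sup_{0<a\le1}H(a,\eps)/a^2$.
\end{definition}

One label carries at most about $a^2$ bits about a function in $\F_a$, which explains the ratio. We have $H(a,\eps)=0$ for $a\le\eps$. For $a>\eps$, the constant functions $\pm a$ give $H(a,\eps)\ge1$. Hence, for $0<\eps<1$,
\begin{equation}\label{eq:basic}
\eps^{-2}\le\kappa(\eps)\le\eps^{-2}H(1,\eps).
\end{equation}

\subsection{Algorithm}

Algorithm~\ref{alg} uses a distribution $\mu$ and one weight function $\omega_S$ for each collection. These are fixed before any label is seen. The weight $\omega_S(x)$ plays the role that the average similarity between $S$ and $x$ plays in \cite{kc}, although it may be negative.

\begin{algorithm}[h]
\caption{Audit with a weighted control set}\label{alg}
\textbf{Input:} distribution $\mu$ on $\X$, weights $\omega_S:\X\to\R$ for $S\in\cS$, size $k$
\begin{algorithmic}[1]
\State Draw $x_1,\dots,x_k$ independently from $\mu$
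\State Request labels $z_1,\dots,z_k$ at these points
\State \textbf{return} $\hat d(S)=\frac1k\sum_{i=1}^k\omega_S(x_i)z_i$ for each $S\in\cS$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

Fix $0<\eps<1$ and $m\ge\max(\kappa(\eps),m_0)$, where $m_0$ is a sufficiently large absolute constant. Put
\[
\ell=\log m,\qquad M=\ell^{31}m,\qquad \Delta=\ell^{13}\eps .
\]
All random functions in the analysis take finitely many values. Call a random function $f$ \emph{$(b,\eta)$-compressible} if it can be coupled with a random function $\hat f$ so that $I(f;\hat f)\le b$ and $\E\norm{f-\hat f}_\cS\le\eta$.

By the definition of $\kappa$, a random $f\in\F$ with $f(x)^2\le w$ everywhere is $(mw,2\eps)$-compressible. The key lemma says that it is enough for this bound to hold \emph{in expectation} at each point.

\begin{lemma}\label{lem:compress}
Every random $f\in\F$ is $(Mw,\Delta)$-compressible, where $w=\max_x\E f(x)^2$.
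\end{lemma}

To see why this might hold, let $0\le f\le a$, and suppose that each $f(x)$ is nonzero with a small probability $p$. The maximum of about $1/p$ independent copies of $f$ still lies in $\F_a$, so it can be described with $ma^2$ bits. That description holds only about $ma^2p$ bits of information about any one copy. The difficulty is to recover the copy from an approximate description of the maximum. We recover it up to a residual of smaller size, and we recurse on the residual. Each round multiplies the error by a constant, but $O(\log\log m)$ rounds suffice. The proof is in Appendix~\ref{app:compress}.

A separation argument then replaces the maximum over $x$ by an average under one distribution (Appendix~\ref{app:mu}). Let $n=\lceil3\ell\rceil$ and $w_t=2^{t-n}$ for $0\le t\le n$.

\begin{lemma}\label{lem:mu}
There is a distribution $\mu$ on $\X$ such that, for $0\le t\le n$, every random $f\in\F$ with $\E\norm f_\mu^2\le w_t$ is $(3(n+1)Mw_t,\,3\Delta)$-compressible.
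\end{lemma}

The control set is drawn from this distribution.

\begin{theorem}[Size of a reusable control set]\label{thm:main}
Let $(\X,\dist)$ be a finite metric space and $\cS$ a finite family of collections. Let $0<\eps<1$ and $m\ge\max(\kappa(\eps),2)$. There are $\mu$, $(\omega_S)_{S\in\cS}$ and $k=O(m\log^{32}m)$ such that, for every $f^*\in\F$, Algorithm~\ref{alg} satisfies
\[
\E\max_{S\in\cS}|\hat d(S)-d(S)|=O(\eps\log^{15}m).
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, reveals a random collection in stages. Each stage uses Lemma~\ref{lem:mu} to describe the function that correlates best with what is still unknown about the collection. The weights are read off from the resulting martingale.

\subsection{Discussion}

\paragraph{Dependence on overlap.}
If $\cS$ spans a space of dimension $D$, a volume bound gives $H(a,\eps)\le D\log(1+2a/\eps)$. Thus $\kappa(\eps)\le2D/\eps^2$ for every metric.

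\paragraph{Dependence on the metric.}
If $\X$ has an $\eps/2$-net of size $D$, rounding $f$ on the net gives $\kappa(\eps)\le2D/\eps^2$ for every family. Conversely, suppose that $\cS$ contains the point masses at $D$ points with pairwise distances at least $4\eps$, where $\eps\le1/2$. Every assignment of values $\pm2\eps$ to these points extends to a function in $\F_{2\eps}$, so $\kappa(\eps)\ge D/(4\eps^2)$.

\paragraph{Dependence on the Lipschitz condition.}
Theorem~\ref{thm:main} is false for general symmetric convex classes. Take the class $\{f:\sum_x|f(x)|\le1\}$ and let $\cS$ consist of all point masses. At most $1/\eps$ coordinates exceed $\eps$, so the analogue of $\kappa(\eps)$ is at most $\mathrm{poly}(1/\eps)\log|\X|$. Yet error $1/4$ takes $\Omega(|\X|)$ labels, because $f^*$ may equal $\pm1$ at one unknown point. What we use about $\F$, beyond symmetry and convexity, is that it is closed under maxima, minima and truncation.

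\section{Adaptive Control Sets}

The adaptive control sets of \cite{kc} are selected with the help of labels that have already been collected. Our next bound covers every such scheme, provided that all requested labels are counted. Its proof is standard (Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
If an auditor makes at most $k$ requests and has error at most $\eps$, then $k\ge\kappa(20\eps)/4$.
\end{theorem}

\begin{corollary}
Suppose that some auditor has error at most $\eps>0$ with $k\ge2$ labels. Then Algorithm~\ref{alg}, with suitable inputs, has error $O(\eps\log^{15}k)$ with $O(k\log^{32}k)$ labels.
\end{corollary}

Indeed, if $20\eps\ge1$ we take zero weights. Otherwise we apply Theorem~\ref{thm:main} at accuracy $20\eps$ with $m=4k$.

Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a polylogarithmic factor in accuracy. Some such factor is necessary, even if Algorithm~\ref{alg} is replaced by the best adaptive auditor (Appendix~\ref{app:sharp}).

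\begin{theorem}\label{thm:sharp}
For every integer $n\ge5$ and every power of two $\rho\ge4$, there is an instance with $\kappa(4/n)=O(n^6\rho^{n-1}\log\rho)$ on which every auditor making at most $\rho^n/4$ requests has error at least $1/16$.
\end{theorem}

Fix $A>0$, take $\rho$ of order $n^{A+7}$, and write $\eps=4/n$ and $\kappa=\kappa(\eps)$. For large $n$, every auditor with $\kappa\log^A\kappa$ labels then has error at least $c_A\,\eps\log\kappa/\log\log\kappa$, where $c_A>0$ depends only on $A$.

\section{Applications, Limitations \& Future Work}

\paragraph{Richer forms of annotation.}
Suppose that an expert who knows $f^*$ can always convey all disparities within $\eps$ by answering $b\ge1$ yes/no questions, chosen by any deterministic protocol. Then $H(1,\eps)\le b$. By \eqref{eq:basic} and Theorem~\ref{thm:main}, about $b/\eps^2$ ordinary labels do as well, up to polylogarithmic factors in number and accuracy.

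\paragraph{New collections.}
The family must be known when $\mu$ is chosen. Its size does not enter the bounds, however, so it may include every result list that a given retrieval system can return. Mixtures of collections in $\cS$ are covered by mixing their weights.

\paragraph{The label model.}
We estimate expected disparities, and we assume that fresh labels are available at every feature vector. This is reasonable when $\X$ consists of well-populated cells. It does not describe a pool in which each feature vector belongs to one person. The guarantee also relies on Assumption~\ref{asm}, which a learned metric may violate for some groups, and on a binary attribute.

\paragraph{Computation and exponents.}
We have no polynomial-time method for finding $\mu$ and the weights. The constants and exponents are large, and Theorem~\ref{thm:main} is informative only when $\eps$ is below a constant multiple of $\log^{-15}m$. Finding the best exponents remains open.

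\section{Conclusion}

Under a Lipschitz similarity assumption and with independent labels, the entropy $\kappa$ determines the cost of auditing any known finite family of collections, up to polylogarithmic factors in labels and accuracy. One control set, sampled independently and reused with fixed weights, attains this cost.

\appendix
\section{Proofs}

We use Pinsker's inequality and two consequences of the chain rule.
\begin{enumerate}
\item[(I1)] If $Y_1,\dots,Y_R$ are independent, then $\sum_jI(Y_j;Z)\le I(Y_1,\dots,Y_R;Z)$.
\item[(I2)] If $U$ is a function of $(Y,W)$, and $Z$ is generated from $U$ with fresh randomness, then $I(Y;W,Z)\le I(Y;W)+I(U;Z)$.
\end{enumerate}
The divergence between Bernoulli laws satisfies $\kl(u\|v)\ge(u-v)^2/(2\max(u,v))$. In Appendices~\ref{app:compress}--\ref{app:main} we use freely that $m$ is large and that $\eps\ge m^{-1/2}$, which follows from \eqref{eq:basic}.

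\subsection{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

A random $f\in\F$ is a \emph{bump of size $w$} if there are constants $a,p\in(0,1]$, called its height and density, such that
\[
0\le f\le a,\qquad \Pr(f(x)>0)\le p\ \text{ for all }x,\qquad a^2p\le w .
\]

\begin{lemma}\label{lem:layers}
Let $0<w\le1$. A random $f\in\F$ with $\max_x\E f(x)^2\le w$ is a sum, with coefficients $\pm1$, of at most $4+\log(1/w)$ bumps of size $w$. Each is a function of $f$.
\end{lemma}

\begin{proof}
Let $h$ be the positive or the negative part of $f$. Then
\[
h=\min(h,\sqrt w)+\sum_\alpha\min\bigl((h-\alpha)_+,\alpha\bigr),
\]
where $\alpha$ runs over the numbers $2^i\sqrt w<1$ with $i\ge0$. The first term has height $\sqrt w$ and density 1. The term indexed by $\alpha$ has height $\alpha$ and density $w/\alpha^2$. There are at most $2+\frac12\log(1/w)$ terms.
\end{proof}

\begin{lemma}\label{lem:step}
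\emph{(a)} Every bump of size $m^{-3}$ is $(0,4\eps)$-compressible.

\emph{(b)} Let $w\le1$, $\rho\ge1$ and $w/\rho\ge m^{-4}$. If every bump of size $w/\rho$ is $(b,\eta)$-compressible, then every bump of size $w$ is
$(\ell^{14}\rho^3wm+5\ell b,\ 2\eps+13\eta)$-compressible.
\end{lemma}

\begin{proof}
In (a), put $w=m^{-3}$ and $\delta=1/m$. In (b), put $\delta=1/(\rho\ell^4)$. Let $f$ be a bump of size $w$ with height $a$ and density $p$. Partition $\F_a$ into at most $2^{a^2m}$ cells of $\norm\cdot_\cS$-diameter at most $2\eps$.

If $p>\delta$, then $a^2\le w/\delta$. In (a) this gives $a\le\eps$, and we take $\hat f=0$. In (b) we let $\hat f$ be a fixed representative of the cell of $f$. The information is at most $a^2m\le\rho\ell^4wm$ and the error is at most $2\eps$. From now on assume $p\le\delta$.

\emph{Step 1: taking a maximum of copies.}
Let $R=\lfloor\delta/p\rfloor\ge\delta/(2p)$. Let $f_1=f,f_2,\dots,f_R$ be independent copies, and put
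\[
F=\max_{j\ge1}f_j\in\F_a,\qquad F_-=\max_{j\ge2}f_j ,
\]
with $F_-=0$ if $R=1$. Draw $\Theta$, with fresh randomness, from the conditional law of $F$ given its cell. Then $\norm{F-\Theta}_\cS\le2\eps$. Also $\Theta$ has the law of $F$, so $\Pr(\Theta(x)>0)\le\delta$. The pairs $(f_j,\Theta)$ all have the same law. By (I1),
\begin{equation}\label{eq:info}
I(f;\Theta)\le a^2m/R\le2wm/\delta .
\end{equation}
Condition the identity $F=f+F_--\min(f,F_-)$ on $f$. This gives
\begin{equation}\label{eq:decomp}
f=g-\E F_-+o+\zeta,
\end{equation}
where
\[
g=\E[\Theta\mid f],\qquad o=\E[\min(f,F_-)\mid f],\qquad \zeta=\E[F-\Theta\mid f].
\]
We have $\norm\zeta_\cS\le2\eps$ and $0\le o\le\delta f$. Given $f$, the function $\min(f,F_-)\in\F$ vanishes at any two specified points with probability at least $1-2\delta$. Hence $o\in2\delta\F$.

For (a), Pinsker's inequality and \eqref{eq:info} give $\E\norm{g-\E\Theta}_\infty\le\sqrt{wm/\delta}=m^{-1/2}\le\eps$. Also $\norm o_\infty\le\eps$. By \eqref{eq:decomp}, the constant $\hat f=\E\Theta-\E F_-$ has error at most $4\eps$. The remaining steps prove (b).

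\emph{Step 2: splitting $g$ by quantiles.}
Let $Q$ be a law on nonnegative functions $\theta\in\F_a$, and write $Q_t(x)=Q(\theta(x)>t)$. For $0<u<1$, the quantile function $x\mapsto\inf\{t\ge0:Q_t(x)\le u\}$ lies in $\F_a$, because $\theta(y)\le\theta(x)+\dist(x,y)$ for every $\theta$. Integrating it over $u<3\delta$ and over $u>3\delta$ shows that
\[
\Top(Q):=\int_0^a\min(Q_t,3\delta)\,dt\in3\delta\F,\qquad
\Rest(Q):=\int_0^a(Q_t-3\delta)_+\,dt\in\F .
\]
These two functions add up to the mean of $Q$.

Let $\pi$ be the conditional law of $\Theta$ given $f$, and let $\bar\pi$ be its unconditional law. Since $\bar\pi_t\le\delta$, we have $\Top(\bar\pi)=\E\Theta$. Given $f$, draw $L=\lceil2\ell/\delta^2\rceil$ independent samples from $\pi$. Let $\hat\pi$ be their empirical law and let $G=\Rest(\hat\pi)$. By (I2) and \eqref{eq:info},
\begin{equation}\label{eq:infoG}
I(f;G)\le2Lwm/\delta\le\ell^{14}\rho^3wm .
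\end{equation}
Equation \eqref{eq:decomp} becomes
\begin{equation}\label{eq:decomp2}
f=(G+\E\Theta-\E F_-)+e+r+\zeta,
\end{equation}
with residuals $e=o+\Top(\pi)-\Top(\bar\pi)$ and $r=\Rest(\pi)-G$.

To bound them, apply (I1) to the indicator of $\Theta(x)>t$. Its entropy is at most $\delta(1+\ln(1/\delta))\le3\ell\delta$, since $\rho\le m^4$. Thus, for all $x$ and all $t\ge0$,
\begin{equation}\label{eq:kl}
\E\kl\bigl(\pi_t(x)\,\|\,\bar\pi_t(x)\bigr)\le3\ell\delta/R\le6\ell p .
\end{equation}

\emph{Step 3: the residual $e$.}
For $v\le\delta$ and any $u\in[0,1]$ we have $(\min(u,3\delta)-v)^2\le6\delta\kl(u\|v)$. By \eqref{eq:kl} and Cauchy--Schwarz in $t$,
\[
\E\bigl(\Top(\pi)(x)-\Top(\bar\pi)(x)\bigr)^2\le36\ell\delta a^2p\le36\ell\delta w .
\]
Since $\E o(x)^2\le\delta^2w$, it follows that $\E e(x)^2\le74\ell\delta w$. Moreover $e\in8\delta\F$. Therefore $\ell e\in\F$ and $\E(\ell e(x))^2\le w/\rho$. By Lemma~\ref{lem:layers}, $e$ is a sum of at most $4+4\ell$ bumps of size $w/\rho$ with coefficients $\pm1/\ell$.

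\emph{Step 4: the residual $r$.}
Fix $x$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, the bound $\sup_t|\hat\pi_t(x)-\pi_t(x)|\le\delta$ fails with probability at most $2\exp(-2L\delta^2)\le m^{-5}$. When it holds, $|r(x)|\le\delta a$, and $r(x)=0$ unless $\pi_0(x)>2\delta$. If $\pi_0(x)>2\delta$, then $\kl(\pi_0(x)\|\bar\pi_0(x))\ge\delta/4$. By \eqref{eq:kl}, this has probability at most $24\ell p/\delta$.

Let $h$ be the positive or the negative part of $r/2\in\F$. Then $\min(h,\delta a)$ is a bump of size
\[
\delta^2a^2\bigl(24\ell p/\delta+m^{-5}\bigr)\le24\ell\delta w+m^{-5}\le w/\rho ,
\]
and $(h-\delta a)_+$ is a bump of size $m^{-5}\le w/\rho$. So $r$ is a sum of four bumps of size $w/\rho$ with coefficients $\pm2$.

\emph{Step 5: compressing the residuals.}
We have written $e+r$ as a combination of at most $5\ell$ bumps of size $w/\rho$. The absolute values of the coefficients sum to at most 13, and each bump is a function of $(f,G)$. Compress each bump with fresh randomness. Define $\hat f$ by substituting the results into \eqref{eq:decomp2} and dropping $\zeta$. The expected error is at most $2\eps+13\eta$. By (I2), $I(f;\hat f)\le I(f;G)+5\ell b$, and \eqref{eq:infoG} finishes the proof.
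\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
First consider a bump of size $w$, where $m^{-3}<w\le1$. Set
\[
\gamma_0=1,\qquad\rho_i=\ell^5\gamma_i^{1/4},\qquad\gamma_{i+1}=\rho_i\gamma_i .
\]
Let $J$ be the first index with $w/\gamma_J\le m^{-3}$. For $i<J$ we have $\gamma_i<m^3$, so $\rho_i\le m$ and $w/\gamma_{i+1}\ge m^{-4}$. Apply Lemma~\ref{lem:step}(a) at size $w/\gamma_J$. Then apply Lemma~\ref{lem:step}(b) at size $w/\gamma_i$ with ratio $\rho_i$, for $i=J-1,\dots,0$. Since $\gamma_i\ge\ell^{5i}$, the total information is at most
\[
\sum_{i<J}(5\ell)^i\,\ell^{14}\rho_i^3\,\frac{wm}{\gamma_i}
=\ell^{29}wm\sum_{i<J}(5\ell)^i\gamma_i^{-1/4}\le2\ell^{29}wm .
\]
The error is at most $5\cdot13^J\eps$. For $i\ge1$ we have $\log\gamma_i\ge(5/4)^{i-1}$, so $(5/4)^{J-2}\le3\ell$. As $13<(5/4)^{11.5}$, the error is $O(\ell^{11.5}\eps)$.

Now let $f\in\F$ be any random function and let $w=\max_x\E f(x)^2$. By Lemma~\ref{lem:layers}, $f$ is a signed sum of at most $4\ell$ bumps of size $\max(w,m^{-3})$. Compress them separately, using Lemma~\ref{lem:step}(a) if $w\le m^{-3}$. By (I2) the information is at most $8\ell^{30}wm\le Mw$. The error is $O(\ell^{12.5}\eps)$, which is at most $\Delta$.
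\end{proof}

\subsection{Proof of Lemma~\ref{lem:mu}}\label{app:mu}

\begin{proof}
Fix $w>0$. For a finitely supported law $\nu$ on $\F$ and $f\sim\nu$, define
\[
\Psi(\nu)=\inf_{\hat f}\left[\frac{\E\norm{f-\hat f}_\cS}{\Delta}+\frac{I(f;\hat f)}{Mw}\right].
\]
For a fixed channel from $f$ to $\hat f$, the bracket is concave in $\nu$. Hence $\Psi$ is concave, and the set
\[
\bigl\{v\in\R^\X:\ \text{for some }\nu,\ \ v(x)\le\Psi(\nu)-\E_\nu f(x)^2/w\ \text{ for all }x\bigr\}
\]
is convex. Lemma~\ref{lem:compress} gives $\Psi(\nu)\le1+\max_x\E_\nu f(x)^2/w$. So this set misses the open orthant $\{v:v(x)>1\text{ for all }x\}$. A separating hyperplane has a nonnegative normal, which we scale to a distribution $\mu_w$. Then
\[
\Psi(\nu)\le1+\E_\nu\norm f_{\mu_w}^2/w\qquad\text{for every }\nu .
\]
Let $\mu$ be the average of the $n+1$ distributions $\mu_w$ with $w=(n+1)w_t$, $0\le t\le n$. Suppose that $\E\norm f_\mu^2\le w_t$, and take $w=(n+1)w_t$. Then $\E\norm f_{\mu_w}^2\le w$, so $\Psi(\nu)\le2$. Any $\hat f$ for which the bracket is at most 3 has the required properties.
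\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Increasing $m$ to $m_0$ changes only the constants, so assume $m\ge m_0$. Take $\mu$ from Lemma~\ref{lem:mu}, and let
\[
k=\lceil12(n+1)M\rceil=O(m\ell^{32}),\qquad \Gamma=7(n+1)\Delta .
\]
For $v\in\R^\X$ put $\norm v_*=\max_{f\in\F}\ip vf$. For $\varphi:\X\to\R$, write $\mu\varphi$ for the pointwise product and define the sampling error
\[
\xi(\varphi)=\frac1k\sum_{i=1}^k\varphi(x_i)z_i-\ip{\mu\varphi}{f^*}.
\]
Algorithm~\ref{alg} satisfies $|\hat d(S)-d(S)|\le\norm{S-\mu\omega_S}_*+|\xi(\omega_S)|$.

Call a choice of weights $\omega_S$ and penalties $\pen(S)\ge0$ \emph{valid} if
\[
\E\max_{S\in\cS}\bigl(|\xi(\omega_S)|-\pen(S)\bigr)\le0\qquad\text{for every }f^*\in\F .
\]
Its \emph{cost} at $S$ is $\norm{S-\mu\omega_S}_*+\pen(S)$. The error of the algorithm is at most the largest cost. Steps 1--3 show that, for every law $\nu$ with full support on $\cS$, some valid choice has $\nu$-average cost at most $10(n+1)\Gamma$. Step 4 removes the averaging.

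\emph{Step 1: revealing a random collection.}
Let $P=\sigma S$, where $S\sim\nu$ and $\sigma$ is an independent uniform sign. For a finite-valued $W$ coupled with $P$, define
\[
N(W,w)=\sup\bigl\{\E\ip Pf:\ f\in\F\text{ random},\ \E[f\mid W]=0,\ \E\norm f_\mu^2\le w\bigr\}.
\]
Replacing $f$ by $\E[f\mid P,W]$ preserves the constraints and the objective. So the supremum is attained by a function of $(P,W)$. We construct $W_0,\dots,W_n$, each determining the previous one, with
\begin{equation}\label{eq:chain}
N(W_t,w_t)\le(6t+7)\Delta\le\Gamma,\qquad I(P;W_t)\le6(n+1)Mw_t .
\end{equation}

Let $W_0$ be constant and let $f$ attain $N(W_0,w_0)$. Generate $\hat f$ from $f$ by Lemma~\ref{lem:mu}, and let $g=\E[f\mid\hat f]$. Jensen's inequality gives $\E\norm{g-\hat f}_\cS\le3\Delta$, so $\E\norm{f-g}_\cS\le6\Delta$. We have $\E g=0$, $|\ip Pg|\le1$ and $I(P;g)\le3(n+1)Mm^{-3}\le1/m$. By Pinsker's inequality, $\E\ip Pg\le2m^{-1/2}\le\Delta$. Thus $N(W_0,w_0)\le7\Delta$.

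For $t\ge1$, let $f$ attain $N(W_{t-1},w_t)$. Generate $\hat f$ from $f$ by Lemma~\ref{lem:mu}, and set $W_t=(W_{t-1},\hat f)$. The information bound in \eqref{eq:chain} follows from (I2). As before, $g=\E[f\mid W_t]$ satisfies $\E\norm{f-g}_\cS\le6\Delta$.

Let $f'$ attain $N(W_t,w_t)$. Since $\E[f'\mid W_t]=0$, we have $\E[g(x)f'(x)]=0$ for every $x$. Hence $(g+f')/2\in\F$ has expected squared $\mu$-norm at most $w_t/2=w_{t-1}$. It also has mean zero given $W_{t-1}$. Therefore
\[
2N(W_{t-1},w_{t-1})\ge N(W_{t-1},w_t)-6\Delta+N(W_t,w_t).
\]
As $N$ is nondecreasing in $w$, this gives $N(W_t,w_t)\le N(W_{t-1},w_{t-1})+6\Delta$ and proves \eqref{eq:chain}.

\emph{Step 2: the weights and their bias.}
Let $c_t=\E[P\mid W_t]$ and $D_t=c_t-c_{t-1}$. Note that $c_0=0$. Let $\varphi\in\F$ be random with $\E\norm\varphi_\mu^2\le w_t$. Then $(\varphi-\E[\varphi\mid W_t])/2$ is feasible for $N(W_t,w_t)$, so
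\begin{equation}\label{eq:corr}
\E\ip{P-c_t}{\varphi}\le2\Gamma .
\end{equation}
Since $w_n=1$, this gives $\E\norm{P-c_n}_*\le2\Gamma$. Applying \eqref{eq:corr} at index $t-1$ also gives $\E\ip{D_t}\varphi\le2\Gamma$ whenever $\varphi\in\F$ is a function of $W_t$ with $\E\norm\varphi_\mu^2\le w_{t-1}$.

For $1\le t\le n$, put $\lambda_t=2\Gamma/w_{t-1}$. Let $\varphi_t$, a function of $W_t$, maximize $\ip{D_t}\varphi-\lambda_t\norm\varphi_\mu^2$ over $\varphi\in\F$. Write $v=\E\norm{\varphi_t}_\mu^2$. Comparison with $\varphi=0$ gives $\E\ip{D_t}{\varphi_t}\ge\lambda_tv$. If $v>w_{t-1}$, then scaling $\varphi_t$ by $\sqrt{w_{t-1}/v}$ would give $\E\ip{D_t}{\varphi_t}\le2\Gamma\sqrt{v/w_{t-1}}<\lambda_tv$. Hence
\begin{equation}\label{eq:phi}
\E\norm{\varphi_t}_\mu^2\le w_{t-1},\qquad\E\ip{D_t}{\varphi_t}\le2\Gamma .
\end{equation}
The first-order condition for $\varphi_t$ says that
\[
\norm{D_t-2\lambda_t\mu\varphi_t}_*=\ip{D_t-2\lambda_t\mu\varphi_t}{\varphi_t}\le\ip{D_t}{\varphi_t}.
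\]
Define
\[
\omega_{S,\sigma}=\sum_{t=1}^n2\lambda_t\E[\varphi_t\mid S,\sigma],\qquad
\omega_S=\tfrac12(\omega_{S,+}-\omega_{S,-}).
\]
Then $S-\mu\omega_S=\E[\sigma(P-\sum_t2\lambda_t\mu\varphi_t)\mid S]$. Since $P=(P-c_n)+\sum_tD_t$, Jensen's inequality and \eqref{eq:phi} give
\begin{equation}\label{eq:bias}
\E_\nu\norm{S-\mu\omega_S}_*\le2(n+1)\Gamma .
\end{equation}

\emph{Step 3: the sampling error.}
The control set is independent of all the variables above. For $|y|\le1$ we have $\exp(y)\le1+y+y^2$. Hence, for fixed $\varphi\in\F$ and $s=\pm1$,
\[
\E\exp\bigl(sk\,\xi(\varphi)-k\norm\varphi_\mu^2\bigr)\le1 .
\]
Let $Q_t$ be the law of $\varphi_t$, and define
\[
Z_t^s=\ln\int\exp\bigl(sk\,\xi(\varphi)-k\norm\varphi_\mu^2\bigr)\,dQ_t(\varphi),\qquad
Z^s=\sum_{t=1}^n\frac{2\lambda_t}kZ_t^s .
\]
By Jensen's inequality, $\E Z^s\le0$. Let $Q_t^{S,\sigma}$ be the law of $\varphi_t$ given $(S,\sigma)$, and put
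\[
\pen(S,\sigma)=\sum_{t=1}^n2\lambda_t\Bigl(\E\bigl[\norm{\varphi_t}_\mu^2\mid S,\sigma\bigr]+\frac1k\KL(Q_t^{S,\sigma}\|Q_t)\Bigr).
\]
Apply the inequality $\int h\,dQ'\le\KL(Q'\|Q)+\ln\int\exp(h)\,dQ$ for each $t$. For every control set and all $S,\sigma,s$, it gives
\[
s\,\xi(\omega_{S,\sigma})\le\pen(S,\sigma)+Z^s .
\]
Let $\pen(S)$ be the average of $\pen(S,+)$ and $\pen(S,-)$. Then $|\xi(\omega_S)|\le\pen(S)+(Z^++Z^-)/2$ for all $S$, so our choice is valid.

The mean of $\KL(Q_t^{S,\sigma}\|Q_t)$ is $I(P;\varphi_t)\le I(P;W_t)\le kw_{t-1}$, by \eqref{eq:chain}. With \eqref{eq:phi}, this gives $\E_\nu\pen(S)\le\sum_t4\lambda_tw_{t-1}=8n\Gamma$. By \eqref{eq:bias}, the average cost is at most $B:=10(n+1)\Gamma$.

\emph{Step 4: all collections at once.}
A convex combination of valid choices is valid, and its cost is at most the same combination of the costs. So the vectors in $\R^\cS$ that dominate the cost vector of some valid choice form a convex set. Suppose that this set misses $\{v:v(S)<3B\text{ for all }S\}$. Separation then gives a law on $\cS$ under which every valid choice has average cost at least $3B$. Mix this law equally with the uniform law. Costs are nonnegative, so we obtain a law of full support under which every average cost is at least $3B/2$. This contradicts Steps 1--3. Hence some valid choice has all costs below $3B=O(\ell^{15}\eps)$.
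\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Fix $a$ with $H(a,20\eps)>0$. Take a maximal subset of $\F_a$ whose pairwise $\norm\cdot_\cS$-distances exceed $20\eps$. Its size $J$ is at least $2^{H(a,20\eps)}\ge2$. Draw $f^*$ uniformly from it. By Markov's inequality, with probability at least $0.9$ all estimates are within $10\eps$, in which case they identify $f^*$. By Fano's inequality, the transcript carries at least $0.9\ln J-0.33\ge\frac14\log J$ nats of information about $f^*$.

A sign with mean $u$ has divergence at most $u^2$ from a uniform sign. By the chain rule, the transcript under any $f^*\in\F_a$ has divergence at most $ka^2$ from the transcript under $f^*=0$. This also bounds the mutual information. Thus $k\ge H(a,20\eps)/(4a^2)$, and we take the supremum over $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

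\begin{proof}
We concatenate Reed--Solomon and Hadamard codes along a tree. Let $\mathbb K$ be a field of characteristic 2 and size $q\in[4n^2\rho^n,8n^2\rho^n)$, with trace $\mathrm{Tr}:\mathbb K\to\{0,1\}$. The space $\X$ has $n$ levels. Level $j$ consists of $\rho^{n-j}$ disjoint blocks, each a copy of $\mathbb K\times\mathbb K\times\{0,1\}$. All distinct points are at distance 2.

For $g:\mathbb K\to\mathbb K$, define $\chi_g(u,v,b)=(-1)^{b+\mathrm{Tr}(vg(u))}$ on a block, and let $A_g=\{\chi_g=1\}$. Write a bar for the average over the block. Then $\overline{\chi_g}=0$, and $\overline{\chi_g\chi_{g'}}$ is the fraction of $u$ with $g(u)=g'(u)$. The average of a function $f$ over $A_g$ is $\bar f+\overline{f\chi_g}$.

Consider a tree of depth $n$. A node at depth $j-1$ has one child for each pair $(B_j,a_j)$, where $B_j$ is a block of level $j$ and $a_j$ is a polynomial of degree less than $\rho^j$. There are at most $q^{3\rho^j}$ nodes at depth $j$, so we can name them by distinct polynomials of degree less than $3\rho^j$. A child whose parent has name $y$ is assigned the polynomial
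\[
p_j(u)=a_j(u)+u^{\rho^j}y(u)
\]
and the set $A_{p_j}$ in the block $B_j$. Distinct nodes in the same block have distinct polynomials of degree less than $2\rho^n$. These agree on a fraction at most $1/(2n^2)$ of $\mathbb K$. Each leaf defines a collection, uniform on the union of the $n$ sets along its path.

\emph{Entropy.}
Fix $f\in\F$. Call a node with polynomial $p$ \emph{heavy} if $|\overline{f\chi_p}|>1/n$ in its block. If a block has $h\ge1$ heavy nodes, Cauchy--Schwarz gives $h^2/n^2<h+h^2/(2n^2)$, so $h<2n^2$.

For each block, record $\bar f$ within $1/n$, and list the \emph{parents} of its heavy nodes. For each listed node, record the sum of the averages of $f$ over the sets on its path, rounded to the nearest integer. A block of level $j$ takes $O(n^2\rho^{j-1}\log q)$ bits. The total is $O(n^3\rho^{n-1}\log q)$.

Given a leaf, let $i$ be the depth of its deepest listed ancestor, with $i=0$ if there is none. Use the recorded sum for the levels up to $i$ and the recorded block averages for the others, and divide by $n$. The nodes of the path at depths $i+2,\dots,n$ are not heavy. So the error is at most $(\frac12+1+2)/n\le4/n$. Now \eqref{eq:basic} gives $\kappa(4/n)=O(n^6\rho^{n-1}\log\rho)$.

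\emph{Labels.}
We compare two priors. Under the first, $f^*=\chi_g$ on each block, with an independent uniformly random $g$ for each block. The probability that some $g$ agrees on half of $\mathbb K$ with some polynomial of degree less than $2\rho^n$ is at most $q\cdot q^{2\rho^n}2^qq^{-q/2}\le1/8$. Outside this event, all disparities are at most $1/2$.

Under the second prior, we also choose a uniformly random leaf and replace $g$ by $p_j$ on its block $B_j$, for every $j$. That leaf has disparity 1.

Let a request at $(u,v,b)$ reveal the whole value $g(u)$ of its block, which only helps the auditor. Condition on $B_1,\dots,B_n$. Given $a_1,\dots,a_{j-1}$, any $\rho^j$ values of $p_j$ are independent and uniform. So a transcript that makes at most $\rho^j$ requests in $B_j$, for every $j$, has the same probability under both priors.

Under the first prior, take $B_1,\dots,B_n$ uniform and independent of the transcript. Let $k_j$ be the number of requests at level $j$. By Markov's inequality, the condition above fails with probability at most $\sum_j\E k_j/(\rho^{n-j}\rho^j)\le1/4$. Hence the two laws of the transcript are within $1/4$ in total variation.

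Consider the test that asks whether the largest estimate exceeds $3/4$. Its two error probabilities sum to at least $3/4$. Apart from the exceptional event of probability $1/8$, a wrong answer means that some estimate is off by at least $1/4$. Under one of the priors this has probability at least $5/16$. The error of the auditor is therefore at least $5/64>1/16$.
\end{proof}

\end{document}
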